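# A Short Convergence Proof for One-Step Distributional Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Distributional reinforcement learning (DistrRL) replaces the value estimates of an agent by probability distributions. In its one-step variant, these distributions retain the randomness of a single transition. Achab et al. (2023) showed that the tabular one-step categorical algorithm converges almost surely, for policy evaluation as well as for control. Their proof traps the iterates between two stochastically ordered sequences of distributions. In this paper, we give a much shorter proof under the same assumptions. We describe each categorical distribution by its *clipped means*, which the Cramér projection leaves unchanged. In these coordinates the algorithm is a finite family of scalar running averages, and its limiting error $L$ satisfies $L\le\gamma L$, where $\gamma<1$ is the discount factor. No stochastic approximation theorem is invoked: the only probabilistic input is the convergence of $L^2$-bounded martingales.

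## 1 Introduction

In reinforcement learning (RL), an agent learns from sampled transitions how much discounted reward it can expect. It may do so for a prescribed policy (*policy evaluation*) or for an optimal one (*control*). The basic tabular methods for these tasks are TD(0) (Sutton, 1988) and Q-learning (Watkins & Dayan, 1992). Both move an estimate a small step towards a target computed from the latest transition. DistrRL (Bellemare et al., 2017) applies this principle to distributions. Its categorical version (CDRL) keeps them on a fixed grid by means of the Cramér projection. The one-step variant (Achab, 2020; Achab et al., 2023) takes as its target the projection of a Dirac mass placed at the usual scalar target. Its main guarantee, Theorem 4.1 of Achab et al. (2023), is almost sure convergence for both tasks, even when several policies are optimal.

**Related work.** The only published proof of that theorem known to us is the original one, which adapts the monotonicity arguments of Tsitsiklis (1994) and Rowland et al. (2018). It establishes a Wasserstein contraction and builds upper and lower envelopes for stochastic dominance. It then proves that the envelopes converge, and that the iterates eventually lie between each pair of them.

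The literature suggests two shortcuts. One is to quote a general convergence theorem for contractive stochastic approximation (Tsitsiklis, 1994; Jaakkola et al., 1994; Bellemare et al., 2023, Chapter 6). The other is to identify the means with Q-learning iterates, as Rowland et al. (2018) do for CDRL (see also Lyle et al., 2019), and to treat the distributions in a second stage. Both leave the main work to the quoted theorem. The second also needs a correction, because sampled targets can fall outside the grid (Example 4.2). For Q-learning itself, Regehr & Ayoub (2021) give an elementary proof through the action-replay process and the Robbins–Monro theorem. Belomestny et al. (2026, Lemma 2) start, as we do, from martingale convergence and the tails of the noise series. Kaya & Hashemi (2026) obtain finite-iteration rates for ordinary categorical policy evaluation, which is a different algorithm.

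Our ingredients have precedents. Rowland et al. (2019, Lemma 3.2) describe CDRL through expectations of ramp functions, and our clipped means are affine combinations of those statistics. Actuaries call them limited expected values, and they know the Cramér projection as mass dispersal (Gerber & Jones, 1976). Our scalar lemma is folklore. Its proof joins the perturbed-state device of stochastic approximation (Kushner & Yin, 2003) to a standard estimate on real sequences (see, e.g., Xu, 2002). What we add is the observation that clipped means make the projected one-step operator a contraction *in the supremum norm*, so that a single scalar estimate handles the means and the distributions together.

**Contributions.**

- We reduce the analysis of the Cramér projection to one identity, valid on any grid and for targets inside or outside it.
- We deduce a complete proof of the convergence theorem, common to evaluation and control. It needs no stochastic dominance, no envelopes and no induction over random times.

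Section 2 sets up the problem and Section 3 introduces the clipped means. Section 4 states the theorem and compares the two proofs. All proofs are given in Appendices A–C.

**Notations.** We write $\mathbb I\{E\}$ for the indicator of an event $E$, $\delta_y$ for the Dirac measure at $y$, and $\|\cdot\|_\infty$ for the supremum norm. If $\nu,\nu'$ have cumulative distribution functions (CDFs) $F_\nu,F_{\nu'}$, their Wasserstein-1 distance is the area between the two graphs:
$$W_1(\nu,\nu')=\int_0^1|F_\nu^{-1}-F_{\nu'}^{-1}|=\int_{\mathbb R}|F_\nu-F_{\nu'}| .$$
Besides the Bellman equations, we rely on two textbook facts. A contraction of a nonempty complete metric space has exactly one fixed point (Banach). A martingale with uniformly bounded second moments converges almost surely to a finite limit (Williams, 1991, Chapter 12).

## 2 Background on one-step distributional reinforcement learning

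This section recalls the objects that appear in the theorem.

### 2.1 Markov decision process

Let $\mathcal X$ and $\mathcal A$ be finite sets of states and actions, and write $s=(x,a)$ for a state-action pair. From $s$, the next state $x'$ is drawn from $P(\cdot|s)$ and the reward is $r(s,x')\in\mathbb R$. The discount factor is $\gamma\in[0,1)$. For $Q\colon\mathcal X\times\mathcal A\to\mathbb R$, define the scalar target
$$g(Q,s,x')=\begin{cases} r(s,x')+\gamma\sum_{a'}\pi(a'|x')\,Q(x',a') & \text{for the evaluation of a policy }\pi,\\[2pt] r(s,x')+\gamma\max_{a'}Q(x',a') & \text{for control.}\end{cases}$$
We fix one of the two tasks from now on. Averages and maxima are 1-Lipschitz in the supremum norm, so
$$|g(Q,s,x')-g(Q',s,x')|\le\gamma\|Q-Q'\|_\infty .\tag{1}$$
Let $(Q^\circ,V^\circ)$ denote the usual value functions: $(Q^\pi,V^\pi)$ for evaluation and $(Q^*,V^*)$ for control. They satisfy the Bellman equations (Puterman, 1994)
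$$g(Q^\circ,s,x')=r(s,x')+\gamma V^\circ(x'),\qquad Q^\circ(s)=\sum_{x'}P(x'|s)\,g(Q^\circ,s,x').\tag{2}$$

### 2.2 The projected one-step operator

Fix a grid $z_1<\dots<z_K$ with $K\ge2$. Let $\mathcal D$ be the set of collections $\eta=(\eta^s)_{s\in\mathcal X\times\mathcal A}$ of probability distributions on this grid. We write $Q_\eta(s)$ for the mean of $\eta^s$, and $\overline W_1(\eta,\xi)=\max_s W_1(\eta^s,\xi^s)$.

**Definition 2.1** (Cramér projection; Bellemare et al., 2017; Rowland et al., 2018). Set $\Pi_{\mathcal C}\delta_y=\delta_{z_1}$ for $y\le z_1$, $\Pi_{\mathcal C}\delta_y=\delta_{z_K}$ for $y\ge z_K$, and
$$\Pi_{\mathcal C}\delta_y=\frac{z_{j+1}-y}{z_{j+1}-z_j}\,\delta_{z_j}+\frac{y-z_j}{z_{j+1}-z_j}\,\delta_{z_{j+1}}\qquad\text{for } z_j\le y\le z_{j+1}.$$

**Definition 2.2** (Projected one-step operator; Achab et al., 2023). The map $\Phi\colon\mathcal D\to\mathcal D$ is given by
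$$(\Phi\eta)^s=\sum_{x'}P(x'|s)\,\Pi_{\mathcal C}\delta_{g(Q_\eta,s,x')} .$$

Achab et al. (2023) denote this map by $\Pi_{\mathcal C}\circ\mathscr T^\pi$ for evaluation and by $\Pi_{\mathcal C}\circ\mathscr T$ for control.

## 3 Clipped means

We now choose coordinates on $\mathcal D$ that are adapted to the projection and include the means.

### 3.1 Formal definitions

**Definition 3.1** (Clipped means). For $1\le k\le K$, let $c_k(y)=\max\{z_1,\min\{y,z_k\}\}$ be the clipping of $y$ to $[z_1,z_k]$. For a distribution $\nu$ and for $\eta,\xi\in\mathcal D$, set
$$m_k(\nu)=\mathbb E_{Z\sim\nu}[c_k(Z)],\qquad d(\eta,\xi)=\max_{s,k}\,|m_k(\eta^s)-m_k(\xi^s)| .$$

Each $c_k$ is 1-Lipschitz, each $m_k$ is linear in $\nu$, and $m_K(\eta^s)=Q_\eta(s)$. The next example shows why we avoid the more familiar coordinates.

**Example 3.2.** Take one state, one action, zero reward and the grid $0,1,\dots,K-1$. For small $\epsilon>0$, the map $\Phi$ fixes $\delta_0$ and sends $(1-\epsilon)\delta_0+\epsilon\delta_{K-1}$ to $(1-\epsilon')\delta_0+\epsilon'\delta_1$, where $\epsilon'=\gamma(K-1)\epsilon$. The supremum distance between the probability vectors, or between the CDFs, is thus multiplied by $\gamma(K-1)$, which may exceed 1.

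### 3.2 Main properties

**Proposition 3.1** (Contractivity).

1. *For all $y\in\mathbb R$ and $1\le k\le K$,*
$$m_k(\Pi_{\mathcal C}\delta_y)=c_k(y).\tag{3}$$
2. *We have $\overline W_1\le 2(K-1)\,d$, and $d$ is a complete metric on $\mathcal D$.*
3. *For all $\eta,\xi\in\mathcal D$, we have $d(\Phi\eta,\Phi\xi)\le\gamma\,d(\eta,\xi)$.*

This recovers the fixed points found by Achab et al. (2023, Proposition 3.2).

**Proposition 3.2** (Fixed points). *The map $\Phi$ has a unique fixed point $\bar\eta\in\mathcal D$. If*
$$z_1\le r(s,x')+\gamma V^\circ(x')\le z_K\qquad\text{for all } s,x',\tag{4}$$
*then*
$$\bar\eta^s=\sum_{x'}P(x'|s)\,\Pi_{\mathcal C}\delta_{r(s,x')+\gamma V^\circ(x')} .\tag{5}$$

Under the range condition (4), Achab et al. (2023) call the collection (5) $\eta_\pi$ for evaluation and $\eta_*$ for control.

## 4 The one-step categorical algorithm

### 4.1 The tabular recursion

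The algorithm starts from any $\eta_0\in\mathcal D$. At time $t$ it observes a pair $s_t=(x_t,a_t)$ and a next state $x_t'$. Along a single trajectory, $x'_t=x_{t+1}$. With $Q_t=Q_{\eta_t}$, it then sets, for every $s$,
$$\eta_{t+1}^s=(1-\alpha_t(s))\,\eta_t^s+\alpha_t(s)\,\Pi_{\mathcal C}\delta_{g(Q_t,s,x'_t)} ,\tag{6}$$
where $\alpha_t(s)\in[0,1]$ and $\alpha_t(s)=0$ for $s\ne s_t$. This is Algorithm 1 of Achab et al. (2023).

The sampling model is the usual one. There is a filtration $(\mathcal F_t)$ such that $\eta_t$, $s_t$ and the stepsizes $\alpha_t(s)$ are $\mathcal F_t$-measurable. The state $x'_t$ is $\mathcal F_{t+1}$-measurable and has law $P(\cdot|s_t)$ given $\mathcal F_t$. The visited pairs and the stepsizes may depend on the past in any way that respects the following condition.

**Assumption 4.1** (Robbins–Monro). For every $s$, almost surely, $\sum_t\alpha_t(s)=\infty$ and $\sum_t\alpha_t(s)^2<\infty$.

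### 4.2 Convergence analysis

**Theorem 4.1.** *Under Assumption 4.1, the iterates (6) satisfy $\overline W_1(\eta_t,\bar\eta)\to0$ almost surely. In particular, under the condition (4) that defines $\eta_\pi$ and $\eta_*$:*

1. *for the evaluation of a policy $\pi$, $\ \overline W_1(\eta_t,\eta_\pi)\to0$ almost surely;*
2. *for control, $\ \overline W_1(\eta_t,\eta_*)\to0$ almost surely.*

Items 1 and 2 are Theorem 4.1 of Achab et al. (2023). Our proof starts by applying $m_k$ to (6). By (3), the projection disappears:
$$m_k(\eta^s_{t+1})=(1-\alpha_t(s))\,m_k(\eta^s_t)+\alpha_t(s)\,c_k\bigl(g(Q_t,s,x'_t)\bigr).\tag{7}$$
Each coordinate is therefore a running average of bounded scalar targets. Relative to the fixed point, the conditional bias of these targets is at most $\gamma\,d(\eta_t,\bar\eta)$. Appendix C shows that the limiting error of a running average is at most the limiting bias of its targets. Hence $L=\limsup_t d(\eta_t,\bar\eta)$ satisfies $L\le\gamma L$. Table 1 lists what this argument replaces.

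| | Achab et al. (2023) | This paper |
|---|---|---|
| Projection | five-case $W_1$ estimate, plus monotonicity quoted from Rowland et al. (2018) | identity (3) |
| Auxiliary sequences | two envelopes, a measure-valued comparison process and a signed noise measure | the tail of a scalar series |
| Convergence of the envelopes | two lemmas | not needed |
| Final step | nested inductions over random times | $L\le\gamma L$ |
| Probabilistic result quoted | convergence of a stochastic approximation recursion | convergence of $L^2$-bounded martingales |

*Table 1: The ingredients of the two proofs.*

The proof never asks whether a target lies inside the grid. This matters even under (4).

**Example 4.2.** Take one action, two states $\mathsf A$ and $\mathsf B$ visited alternately, $\gamma=\frac12$ and the grid $\{0,1\}$. The reward is $\rho$ from $\mathsf B$ to $\mathsf A$ and zero otherwise, so $V^\circ(\mathsf A)=2\rho/3$ and $V^\circ(\mathsf B)=4\rho/3$.

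- For $\rho=\frac34$, condition (4) holds. Yet if $\eta_t^{\mathsf A}=\delta_1$, the target at $\mathsf B$ equals $\frac54$ and is clipped. The means then differ from the Q-learning iterates.
- For $\rho=\frac32$, condition (4) fails. Here $\bar\eta^{\mathsf B}=\delta_1$ and $\bar\eta^{\mathsf A}=\frac12(\delta_0+\delta_1)$, whereas (5) would give $\delta_1$ at $\mathsf A$. So (4) cannot simply be dropped from the explicit description of the limit.

## 5 Conclusion

Written in clipped means, the one-step categorical algorithm is a finite system of scalar running averages coupled by a supremum-norm contraction. Its convergence then follows from one inequality between upper limits. The argument uses the target only through the Lipschitz bound (1). It therefore gives convergence to the fixed point of $\Phi$ for any other target with that property, monotone or not.

## References

- M. Achab. *Ranking and risk-aware reinforcement learning*. PhD thesis, Institut Polytechnique de Paris, 2020.
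- M. Achab, R. Alami, Y. A. Dahou Djilali, K. Fedyanin and E. Moulines. One-step distributional reinforcement learning. *Transactions on Machine Learning Research*, 2023. Numbering follows arXiv:2304.14421.
- M. G. Bellemare, W. Dabney and R. Munos. A distributional perspective on reinforcement learning. *ICML*, 2017.
- M. G. Bellemare, W. Dabney and M. Rowland. *Distributional Reinforcement Learning*. MIT Press, 2023.
- D. Belomestny, A. Gasnikov, E. Gladin, A. Naumov, A. Rubtsov, Y. Sapronov, D. Tiapkin and N. Yudin. Mathematical methods of reinforcement learning. arXiv:2607.06935, 2026.
- H. U. Gerber and D. A. Jones. Some practical considerations in connection with the calculation of stop-loss premiums. *Transactions of the Society of Actuaries*, 28, 1976.
- T. Jaakkola, M. I. Jordan and S. P. Singh. On the convergence of stochastic iterative dynamic programming algorithms. *Neural Computation*, 6, 1994.
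- E. C. Kaya and A. Hashemi. A sharp finite-iteration theory for asynchronous categorical distributional temporal-difference learning. arXiv:2605.06866, 2026.
- H. J. Kushner and G. G. Yin. *Stochastic Approximation and Recursive Algorithms and Applications*. Springer, 2nd edition, 2003.
- C. Lyle, P. S. Castro and M. G. Bellemare. A comparative analysis of expected and distributional reinforcement learning. *AAAI*, 2019.
- M. L. Puterman. *Markov Decision Processes*. Wiley, 1994.
- M. T. Regehr and A. Ayoub. An elementary proof that Q-learning converges almost surely. arXiv:2108.02827, 2021.
- M. Rowland, M. G. Bellemare, W. Dabney, R. Munos and Y. W. Teh. An analysis of categorical distributional reinforcement learning. *AISTATS*, 2018.
- M. Rowland, R. Dadashi, S. Kumar, R. Munos, M. G. Bellemare and W. Dabney. Statistics and samples in distributional reinforcement learning. *ICML*, 2019.
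- R. S. Sutton. Learning to predict by the methods of temporal differences. *Machine Learning*, 3, 1988.
- J. N. Tsitsiklis. Asynchronous stochastic approximation and Q-learning. *Machine Learning*, 16, 1994.
- C. J. C. H. Watkins and P. Dayan. Q-learning. *Machine Learning*, 8, 1992.
- D. Williams. *Probability with Martingales*. Cambridge University Press, 1991.
- H.-K. Xu. Iterative algorithms for nonlinear operators. *Journal of the London Mathematical Society*, 66, 2002.

## A Proof of Proposition 3.1

*Item 1.* As functions of $y$, both sides of (3) are affine on each $[z_j,z_{j+1}]$ and constant on $(-\infty,z_1]$ and on $[z_K,\infty)$. They agree at the grid points, hence everywhere.

*Item 2.* For a grid point $z$ and $k<K$, we have $c_{k+1}(z)-c_k(z)=(z_{k+1}-z_k)\,\mathbb I\{z>z_k\}$. Every distribution $\nu$ on the grid thus satisfies
$$m_{k+1}(\nu)-m_k(\nu)=(z_{k+1}-z_k)\bigl(1-F_\nu(z_k)\bigr).$$
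Consequently, each term of
$$W_1(\eta^s,\xi^s)=\sum_{k=1}^{K-1}(z_{k+1}-z_k)\,|F_{\eta^s}(z_k)-F_{\xi^s}(z_k)|$$
is at most $2d(\eta,\xi)$. This proves the inequality, and shows that the pseudometric $d$ is a metric. The space $(\mathcal D,d)$ is a continuous image of a finite product of simplices, so it is compact and hence complete.

*Item 3.* By linearity and (3),
$$m_k\bigl((\Phi\eta)^s\bigr)=\sum_{x'}P(x'|s)\,c_k\bigl(g(Q_\eta,s,x')\bigr).\tag{8}$$
Since $c_k$ is 1-Lipschitz, (1) gives $d(\Phi\eta,\Phi\xi)\le\gamma\|Q_\eta-Q_\xi\|_\infty$. This is at most $\gamma\,d(\eta,\xi)$, because the means are the coordinates $m_K$. ∎

## B Proof of Proposition 3.2

Proposition 3.1 and Banach's theorem give existence and uniqueness. Assume (4) and let $\xi^s$ be the right-hand side of (5). The map $c_K$ fixes every number in $[z_1,z_K]$, so (3) and (2) yield
$$Q_\xi(s)=m_K(\xi^s)=\sum_{x'}P(x'|s)\bigl[r(s,x')+\gamma V^\circ(x')\bigr]=Q^\circ(s).$$
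Substituting $Q_\xi=Q^\circ$ in Definition 2.2 gives $\Phi\xi=\xi$. Hence $\xi=\bar\eta$. ∎

## C Proof of Theorem 4.1

We state one scalar lemma, deduce the theorem from it, and then prove the lemma.

**Lemma C.1.** *Let $\alpha_t\ge0$ be $\mathcal F_t$-measurable, with $\sum_t\alpha_t=\infty$ and $\sum_t\alpha_t^2<\infty$ almost surely. Let $y_t$ be $\mathcal F_{t+1}$-measurable, with $|y_t|\le M$ for a constant $M$. If the real random variables $u_t$ satisfy $u_{t+1}=(1-\alpha_t)u_t+\alpha_ty_t$, then*
$$\limsup_{t\to\infty}|u_t|\le\limsup_{t\to\infty}\bigl|\mathbb E[y_t\mid\mathcal F_t]\bigr|\qquad\text{almost surely.}$$

Let $L=\limsup_t d(\eta_t,\bar\eta)$, so that $0\le L\le z_K-z_1$. Fix $s$ and $k$. By (7), the lemma applies with $\alpha_t=\alpha_t(s)$, $M=z_K-z_1$ and
$$u_t=m_k(\eta_t^s)-m_k(\bar\eta^s),\qquad y_t=\mathbb I\{s_t=s\}\Bigl[c_k\bigl(g(Q_t,s,x'_t)\bigr)-m_k(\bar\eta^s)\Bigr].$$
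Using (8), the equality $\bar\eta=\Phi\bar\eta$ and item 3 of Proposition 3.1,
$$\bigl|\mathbb E[y_t\mid\mathcal F_t]\bigr|=\mathbb I\{s_t=s\}\,\Bigl|m_k\bigl((\Phi\eta_t)^s\bigr)-m_k\bigl((\Phi\bar\eta)^s\bigr)\Bigr|\le\gamma\,d(\eta_t,\bar\eta).$$
The lemma gives $\limsup_t|u_t|\le\gamma L$ almost surely. A maximum over the finitely many pairs $(s,k)$ commutes with $\limsup$, so $L\le\gamma L$. Thus $L=0$ almost surely, and $\overline W_1(\eta_t,\bar\eta)\to0$ by item 2 of Proposition 3.1. Under (4), Proposition 3.2 identifies $\bar\eta$ as $\eta_\pi$ or $\eta_*$. ∎

### C.1 Proof of Lemma C.1

Put $b_t=\mathbb E[y_t\mid\mathcal F_t]$ and $e_t=\alpha_t(y_t-b_t)$. For each integer $n\ge1$, the partial sums of
$$\sum_t e_t\,\mathbb I\{\alpha_0^2+\dots+\alpha_t^2\le n\}$$
form a martingale, because $\alpha_t$ and the indicator are $\mathcal F_t$-measurable. Its increments are orthogonal, so its second moments are at most $4M^2n$, and it converges almost surely. On almost every path there is an $n$ for which all the indicators equal 1. Hence $\sum_te_t$ converges almost surely.

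Fix a path on which this series converges and the stepsize conditions hold. The tail $R_t=\sum_{i\ge t}e_i$ tends to 0. Since $R_t=e_t+R_{t+1}$, the shifted sequence $v_t=u_t+R_t$ satisfies
$$v_{t+1}=(1-\alpha_t)\,v_t+\alpha_t\,(b_t+R_t).$$
Take any $\lambda>\limsup_t|b_t|$, and choose $N$ such that $\alpha_t\le1$ and $|b_t+R_t|\le\lambda$ for all $t\ge N$. For these $t$ we have $|v_{t+1}|-\lambda\le(1-\alpha_t)(|v_t|-\lambda)$. Therefore
$$|v_t|-\lambda\le|v_N|\prod_{i=N}^{t-1}(1-\alpha_i)\le|v_N|\exp\Bigl(-\sum_{i=N}^{t-1}\alpha_i\Bigr)\xrightarrow[t\to\infty]{}0 .$$
It follows that $\limsup_t|u_t|=\limsup_t|v_t|\le\lambda$. Letting $\lambda$ decrease to $\limsup_t|b_t|$ proves the lemma. ∎

**Remark.** We took $\alpha_t(s)\le1$ in (6) only so that the update is a mixture. With arbitrary nonnegative stepsizes satisfying Assumption 4.1, the iterates are signed measures of mass one. If $W_1$ is read through CDFs, the two inequalities of Proposition 3.1 hold for such measures with the same proofs. The bound $L\le z_K-z_1$ then follows from Lemma C.1 and $|y_t|\le z_K-z_1$, and the rest of the argument is unchanged.
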